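# Deadlock in In-Place Rearrangement of Uniform Cylinders: Structure, Exact Density, and a Feasibility Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

In in-place tabletop rearrangement, a robot moves objects by overhand pick-n-places and may set them down only on the table. How crowded must the table be before this can become impossible? We study the question for uniform cylinders, which may touch, on convex tables without obstacles. Call an arrangement *deadlocked* if no cylinder can be set down anywhere except where it was picked up.

We prove that the infimum of the densities at which deadlocks occur on tables of arbitrarily large inradius is exactly $\pi/\sqrt{27}\approx0.6046$, two thirds of the density of the hexagonal packing. At any fixed lower density, a positive fraction of the cylinders on a large table can be moved. The constant is approached on rectangular tables. The proof rests on a structural fact: away from the rim, every face of the contact graph of a deadlock has at most seven sides.

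On the algorithmic side, we show that at any fixed density below $1/2$, every labeled instance on a large enough table can be solved in place with at most six pick-n-places per cylinder. One external buffer extends feasibility to density $0.5879$. Whether in-place rearrangement is always feasible between $1/2$ and $\pi/\sqrt{27}$ remains open.

## 1 Introduction

Someone sorting cans on a crowded tray often has only the tray on which to set them down. A robot working in a bin or on a small table is in the same position. Every temporary placement uses room that a later move may need, and the task may have no solution at all.

Gao, Feng, Huang and Yu [1] study tabletop rearrangement with overhand grasps through the number of *running buffers*, the objects held outside the workspace at one time. They then apply their methods to rearrangement with internal buffers only (TORI), and evaluate the resulting planners on uniform cylinders at densities $0.3$ and $0.5$. With enough external buffers, every instance is solvable. TORI comes with no such assurance, so when a planner fails, either the planner or the instance may be at fault.

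We ask what density alone says about this. The most basic obstruction is a start arrangement that admits no first move. If cylinders could only slide, such arrangements would exist at arbitrarily low density [9, 10]. A lifted cylinder, however, can reach any opening, including one created by its own removal. We show that this leads to a sharp positive threshold.

All results concern uniform cylinders on convex tables without obstacles. Our contributions are as follows.

- **Structure.** A face of the contact graph whose cylinders are immovable and away from the rim is a convex polygon with at most seven sides (Theorem 1).
- **The exact deadlock density.** A deadlock on a table of inradius $r$ has density at least $\pi/\sqrt{27}-O(1/r)$ (Theorem 2). There are deadlocks on arbitrarily large rectangular tables with density arbitrarily close to $\pi/\sqrt{27}$ (Theorem 3).
- **A feasibility guarantee.** Suppose that the inradius is at least seven diameters, and that the cylinders have less than half the area of the region available to their centers. Then every labeled instance has an in-place plan of linear length. With one external buffer, the fraction can be raised to $0.5879$ (Theorem 4).

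**Paper organization.** Sec. 2 reviews earlier work and Sec. 3 sets up the model. Sec. 4 analyzes the faces of the contact graph. Sec. 5 proves the matching bounds on the deadlock density. Sec. 6 gives the planning algorithm, and Sec. 7 closes with open problems. Two area estimates are proved in the appendix.

## 2 Related Work

The complexity of minimizing pick-n-places with external buffers is studied in [3], and running buffers are studied in [1]. The TORI planners in [1, 2] allocate internal buffers lazily, by sampling or optimization. Bereg and Dumitrescu [4] count lifting moves for discs in the unbounded plane. Halperin et al. [5] minimize the space used by a reconfiguration. Continuous reconfiguration of unit discs in a polygon with holes is PSPACE-hard [6]. A discrete analogue of TORI is token jumping between independent sets of a graph [7, 8].

Packings in which no single disc can move continuously are called *locally jammed*. Böröczky [9] constructed such packings of density zero, and Kahle [10] constructed sparse ones in a square. Their effect on local Markov chains is examined in [11]. A pick-n-place is a step of the *global-move* chain for hard discs, whose rapid mixing was proved below density $1/8$ in [12] and up to $0.154$ in [13]. Deadlocks are the isolated states under these moves. The highly saturated packings of [14] are defined by a different condition, which forbids gaining a disc but allows moving one.

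The closest results come from covering theory. If no further disc fits into a packing, then the concentric discs of twice the radius form a covering. Kershner's theorem [15] therefore guarantees a free spot on large tables below density $\pi/(2\sqrt{27})\approx0.302$. We know of no earlier guarantee for in-place rearrangement of arbitrary arrangements beyond the range of such free-spot arguments.

In a deadlock, the doubled discs cover everything twice. G. Fejes Tóth's lower bound $2\pi/3$ for double coverings of the plane [16] then gives packing density at least $\pi/6\approx0.524$. This is the best bound we can derive from the literature. Covering bounds alone cannot give the correct constant, because Danzer [17] found a double covering of density about $2.347$, which corresponds to $0.587$. Our proof also uses the contacts that a deadlock must have.

We borrow three elementary ideas. The odd case of the vector inequality in Lemma 3 is Problem 1 of the 1973 International Mathematical Olympiad. The greedy rule in Sec. 6 is the "free goal" rule of [1], which also appears in token jumping on forests [7, 8]. Averaging over the translates of a lattice goes back to Blichfeldt [18].

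## 3 Preliminaries

### 3.1 In-Place Rearrangement

We identify the cylinders with discs of diameter $1$. The table is a compact convex set $W$ with area $|W|$, perimeter $\operatorname{per}W$ and inradius $r$. Let $Q$ be the convex set of points at which a disc can be centered within $W$. An *arrangement* is a set $X$ of $n$ points of $Q$, called *centers*, with pairwise distances at least $1$. Its *density* is $\rho=n\pi/(4|W|)$.

A pick-n-place moves one center to any point of $Q$ so that the result is again an arrangement. A TORI instance consists of labeled start and goal arrangements. It is *feasible* if a sequence of pick-n-places leads from one to the other.

A center $q$ *covers* a point $z$ if $|q-z|<1$. A center $p$ is *movable* if some point of $Q\setminus\{p\}$ is covered by no center other than $p$. An arrangement with $n\ge1$ is *deadlocked* if no center is movable. An instance with a deadlocked start and a different goal is infeasible.

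**Problem 1.** On tables of large inradius, how low can the density of a deadlock be? Up to what density is every TORI instance feasible?

### 3.2 The Contact Graph and Blockers

The *contact graph* joins centers at distance exactly $1$ by straight edges.

**Lemma 1.** *Let $uv$ be a contact edge, $q$ another center, and $z$ a point such that the segment $qz$ meets $uv$. Then $|z-u|\le|z-q|$ and $|z-v|\le|z-q|$. Both inequalities are strict if the segments cross transversally at a point other than $u$ and $v$.*

*Proof.* The triangle inequality through the common point gives $|z-u|+|q-v|\le|z-q|+|u-v|$, strictly in the stated case. Now use $|q-v|\ge1=|u-v|$. The argument for $v$ is the same. ∎

In particular, contact edges do not cross. Two consecutive edges $pa$ and $pb$ at a center $p$ form a *corner*. If its angle is $\alpha$, its *turn* is $\tau=180^\circ-\alpha$.

Call a center *regular* if it is not movable and has distance greater than $2$ from the boundary of $Q$. The contact directions at a regular center $p$ do not lie in a closed half-plane, since otherwise $p$ could be moved slightly the other way. Thus $p$ has at least three corners, all with positive turn.

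The *flip* of a corner $apb$ at a regular center is the point
$$p'=a+b-p.$$
It lies in $Q$, differs from $p$, and has distance exactly $1$ from $a$ and $b$. Since $p$ is not movable, some center $q\notin\{a,p,b\}$ covers $p'$. We call $q$ a *blocker* of the corner.

## 4 Structural Analysis

A face of the contact graph is *regular* if all centers on its boundary are regular. We show that the need for a blocker at every corner leaves few possibilities for such a face.

### 4.1 Blockers and Turns

Two unit vectors at an angle $t\le180^\circ$ have a sum of length $2\cos(t/2)$. Three unit vectors that divide the circle into arcs $t_1,t_2,t_3$ have a sum of squared length
$$1-8\cos\tfrac{t_1}{2}\cos\tfrac{t_2}{2}\cos\tfrac{t_3}{2}. \tag{1}$$

**Lemma 2.** *A regular face is a convex polygon with unit sides and positive turns. If it has at least five sides, then:*

1. *each turn is less than $120^\circ$;*
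2. *any two consecutive turns sum to less than $180^\circ$;*
3. *each corner has a blocker that is a vertex of the face.*

*Proof.* The turns along a boundary walk sum to $360^\circ$ for the outer boundary of a bounded face, and to $-360^\circ$ otherwise. All turns of a regular face are positive. Hence the face is bounded, has no holes, and is convex.

Its diagonals are longer than $1$, since a diagonal of length $1$ would be a contact edge. Applying the two formulas above to diagonals spanning two and three sides gives (1) and (2) of the lemma.

Let $q$ block the corner $apb$, and suppose that $q$ is not a vertex of the face. Then $q$ lies outside the face. The turns at $a$ and $p$ sum to less than $180^\circ$, so the path $a\to p'\to q$ starts into the interior. It must therefore meet the boundary again, on some side $uv$.

If this happens on the segment $p'q$, Lemma 1 shows that $u$ and $v$ both cover $p'$. Otherwise $ap'$ crosses $uv$ transversally at distance less than $1$ from $a$, and thus not at a vertex. The strict form of Lemma 1, applied to the center $a$, again shows that $u$ and $v$ cover $p'$. One of them differs from $p$ and is a blocker. ∎

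Fix a regular face with $k\ge7$ sides. Number its vertices $p_i$ counterclockwise modulo $k$. Put $e_i=p_{i+1}-p_i$, and let $\tau_i$ be the turn at $p_i$. Blocking a vertex will mean blocking its corner in this face.

**Lemma 3.** *The following statements hold, as do their mirror images.*

- *(a) $p_{i+2}$ blocks $p_i$ if and only if $\tau_i+\tau_{i+1}>120^\circ$.*
- *(b) $p_{i+3}$ blocks $p_i$ if and only if $\tau_i+\tau_{i+1}+\tau_{i+2}>180^\circ$.*
- *(c) If $p_{i+j}$ blocks $p_i$ and $3\le j\le k-2$, then $\tau_i+\dots+\tau_{i+j-1}>180^\circ$.*

*Proof.* We have
$$p_{i+j}-p_i'=e_{i-1}+e_{i+1}+e_{i+2}+\dots+e_{i+j-1}.$$
These $j$ unit vectors are in angular order and span the angle $\tau_i+\dots+\tau_{i+j-1}$. Parts (a) and (b) follow from the two formulas above and Lemma 2.

For (c), suppose that the vectors span at most $180^\circ$. Project them on the middle vector if $j$ is odd, and on the bisector of the middle two if $j$ is even. In the even case $j\ge4$, so the middle two are consecutive sides and make an angle below $120^\circ$. In either case the middle contributes at least $1$.

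Pair the remaining vectors from the outside inward. Each pair contributes $\cos\beta+\cos\beta'$ with $\beta,\beta'\ge0$ and $\beta+\beta'\le180^\circ$, which is nonnegative. So the sum has length at least $1$, and $p_{i+j}$ is not a blocker. ∎

### 4.2 Faces Have at Most Seven Sides

Call two adjacent vertices a *heavy pair* if their turns sum to more than $120^\circ$. A vertex in no heavy pair is *light*. The connected components formed by the heavy pairs are *chains*. The turns sum to $360^\circ$, so there are no three disjoint heavy pairs. Hence there are at most two chains. A single chain has at most five vertices, and two chains have at most three vertices each.

For $p=p_i$, let $I_p$ be the closed arc of directions from $e_{i-1}$ to $e_i$. It has length $\tau_i$, and these arcs tile the unit circle. Say that $p$ *swallows* $q$ if the antipodal arc $-I_q$ lies in the interior of $I_p$. We use three observations.

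- **(S1)** If $q$ blocks $p$ and is at least three steps from $p$ in both directions, then $p$ swallows $q$. This is Lemma 3(c) applied in both directions. By Lemma 3(a), it applies to every vertex that blocks a light vertex.
- **(S2)** A swallowed vertex belongs to a chain. Otherwise it would be light and would itself swallow a vertex. One arc of the tiling would then lie in the interior of an arc of the tiling.
- **(S3)** Different vertices cannot swallow equal or adjacent vertices. Otherwise some direction would be interior to two arcs.

**Theorem 1.** *A regular face has at most seven sides.*

*Proof.* Suppose $k\ge8$. For each light vertex, *mark* one vertex that blocks it. By (S1)–(S3), the marked vertices are distinct, pairwise nonadjacent, and lie in chains. Thus $k$ is the number of chain vertices plus the number of marked vertices.

*One chain.* To reach $k\ge8$, the chain must have five vertices $v_1,\dots,v_5$, with $v_1,v_3,v_5$ marked. It contains two disjoint heavy pairs, so the arcs of the light vertices form a single arc $L$ shorter than $120^\circ$. But $-L$ contains $I_{v_1}$, $I_{v_3}$ and $I_{v_5}$. It therefore also contains $I_{v_2}$ or $I_{v_4}$, and is longer than $120^\circ$. This is a contradiction.

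*Two chains.* We first show that each chain has at most one marked vertex. Otherwise a chain $x,y,z$ has both ends marked. Put $J=I_x\cup I_y\cup I_z$. The arcs $-I_x$ and $-I_z$ lie inside arcs of light vertices, so the length of $J$ is between $120^\circ$ and $180^\circ$. Removing $J$, $-I_x$ and $-I_z$ from the circle leaves the interior of $-I_y$ and two arcs shorter than $60^\circ$. None of these can hold the arcs of the other chain, whose total length exceeds $120^\circ$.

Hence $k=8$, there are two light vertices, and each chain has three vertices, one of them marked. Suppose that the middle vertex of a chain $x,y,z$ were swallowed by a light vertex $p$. Then $\tau_p>\tau_y$, so $\tau_p+\tau_x$ and $\tau_y+\tau_z$ would both exceed $120^\circ$. With the other chain, the turns would sum to more than $360^\circ$. So both marked vertices are ends of chains.

Up to symmetry, two cases remain.

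- The light vertices are $p_0$ and $p_1$. A marked vertex is at least three steps from the light vertex it blocks, so the marked vertices are $p_4$ and $p_5$. They are adjacent, contrary to (S3).
- The light vertices are $p_0$ and $p_4$. We may assume that the vertex marked for $p_0$ is $p_3$. The vertex marked for $p_4$ is in the other chain, so it is $p_7$. Lemma 3 gives $\tau_0+\tau_1+\tau_2>180^\circ$ and $\tau_4+\tau_5+\tau_6>180^\circ$, which is impossible. ∎

The same observations also restrict heptagons.

**Lemma 4.** *The vertices of a regular face with seven sides can be numbered, in one of the two directions, so that*
$$\tau_6+\tau_0<60^\circ\qquad\text{and}\qquad\tau_2+\tau_3+\tau_4<120^\circ. \tag{2}$$
*Its area is at most $2+3\sqrt3/4$.*

*Proof.* At most six vertices lie in chains, so some vertex is light. A vertex blocking it is three steps away in one direction. Number the vertices so that $p_3$ is light and $p_0$ blocks it. By Lemma 3(b), $\tau_1+\tau_2+\tau_3>180^\circ$, so $p_4$ also blocks $p_1$, and
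$$\tau_4+\tau_5+\tau_6+\tau_0<180^\circ. \tag{3}$$

By (S1) and (S2), both $p_0$ and $p_4$ lie in heavy pairs. Since $p_3$ is light, the pair $p_4p_5$ is heavy. Then (3) gives $\tau_6+\tau_0<60^\circ$, so the heavy pair containing $p_0$ is $p_0p_1$.

Now consider $p_6$. We have $\tau_4+\tau_5+\tau_6<180^\circ$ by (3), and $\tau_6+\tau_0+\tau_1<60^\circ+120^\circ$. By Lemma 3, a vertex blocking $p_6$ is two steps away, so $p_6$ lies in a heavy pair. This pair must be $p_5p_6$. The heavy pairs $p_0p_1$ and $p_5p_6$ leave less than $120^\circ$ for $\tau_2+\tau_3+\tau_4$.

The area bound follows from (2) by a calculation given in the appendix. ∎

## 5 Lower and Upper Bounds on the Deadlock Density

### 5.1 The Lower Bound

Give a corner of angle $\alpha$ the weight
$$w(\alpha)=\sqrt3\left(\frac{\alpha}{360^\circ}-\frac1{12}\right).$$
A regular center has at least three corners, so their total weight is at most $3\sqrt3/4$.

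**Lemma 5.** *The area of a regular face is at most the total weight of its corners.*

*Proof.* The corners of a $k$-gon have total weight $(5k-12)\s3/12$ with $\s3$ read as $\sqrt3$. For $k\le6$, the equilateral and equiangular $k$-gon has the largest area among $k$-gons of perimeter $k$. Theorem 1 and Lemma 4 leave only the following comparisons.

| $k$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| area at most | $\sqrt3/4$ | $1$ | $1.721$ | $3\sqrt3/2$ | $3.300$ |
| weight at least | $\sqrt3/4$ | $1.154$ | $1.876$ | $3\sqrt3/2$ | $3.319$ |

∎

Faces that are not regular may be long, so they need a separate estimate. The contact edges at a regular center divide its Voronoi cell into one *piece* for each corner. By Lemma 1, the interior of each piece lies in the face of its corner.

**Lemma 6.** *There is an absolute constant $\tau_*>0$ such that, at a regular center, every corner of turn less than $\tau_*$ has a piece of area at most its weight.*

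The reason is that the blocker of a nearly flat corner almost touches the center. The appendix gives the details.

**Theorem 2.** *There is an absolute constant $C$ with the following property. If an arrangement of $n$ discs on a convex table $W$ has $\mu<n$ movable centers, then*
$$|W|\le\frac{3\sqrt3}{4}\,n+C\,(\mu+\operatorname{per}W). \tag{4}$$
*Consequently, a deadlock has density at least $\pi/\sqrt{27}-O(1/r)$. Moreover, if $\varepsilon>0$, $\rho\le\pi/\sqrt{27}-\varepsilon$ and $r\ge4C/\varepsilon$, then at least $\varepsilon n/(3C)$ centers are movable.*

*Proof.* Every point of $Q$ is covered, since otherwise all centers would be movable. Hence each Voronoi cell meets $Q$ in area at most $\pi$.

Let $\nu$ be the number of centers that are not regular. Those within distance $2$ of the boundary of $Q$ have disjoint discs within distance $3$ of the boundary of $W$. Thus $\nu\le\mu+4\operatorname{per}W$. The cells of these $\nu$ centers contribute at most $\pi\nu$ to $|Q|$.

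The rest of $Q$ consists of pieces. By Lemma 5, the pieces in regular faces have total area at most their total weight.

A center has degree at most six. So at most $6\nu$ faces are not regular, and at most $6\nu$ corners belong to centers that are not regular. The turns in any face sum to at most $360^\circ$, and each turn is at least $-180^\circ$. Therefore, over all faces that are not regular, the turns at regular centers sum to at most $6\nu\cdot540^\circ$.

These turns are positive, so only $O(\nu)$ of them are at least $\tau_*$. The corresponding pieces have total area $O(\nu)$. Lemma 6 bounds every other piece by its weight. All weights are positive, and summing them by centers gives
$$|Q|\le\frac{3\sqrt3}{4}\,n+O(\nu).$$
Since $|W|-|Q|\le\tfrac12\operatorname{per}W$, this proves (4), and we may take $C\ge1$.

For the consequences, use $\operatorname{per}W\le2|W|/r$ to rewrite (4) as
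$$\rho\ge\frac{\pi}{\sqrt{27}}\left(1-\frac{C\mu}{|W|}-\frac{2C}{r}\right).$$
Setting $\mu=0$ gives the deadlock bound. Under the hypotheses of the last assertion, either $\mu=n$ or $\mu\ge\varepsilon|W|/(2C)\ge\varepsilon n/(3C)$. ∎

### 5.2 Matching Deadlocks on Rectangular Tables

The vertices of the unit honeycomb have density $\pi/\sqrt{27}$, but one more disc fits exactly into each hexagon. We stretch the honeycomb slightly to close these openings, and add discs that brace it against the side walls.

**Theorem 3.** *For every $\varepsilon>0$, there are deadlocked arrangements of density below $\pi/\sqrt{27}+\varepsilon$ on rectangular tables with both sides arbitrarily long.*

*Proof.* Take $\varphi$ slightly larger than $30^\circ$, and write $c=\cos\varphi$, $s=\sin\varphi>1/2$ and $h=\sqrt3/2$. Let $M$ be a large odd integer and $N$ a large integer. Start with the zigzag
$$z_i=\begin{cases}(ic,\ \tfrac12)&i\text{ odd},\\ (ic,\ \tfrac12+s)&i\text{ even},\end{cases}\qquad 1\le i\le M.$$
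Add the points
$$E=(c-h,\,0),\qquad F=(c-h,\,1),\qquad G=(2c-h,\,1+s)$$
and their mirror images in the line $x=(M+1)c/2$. Reflect all these points repeatedly in the lines $y=j(1+s)$, $j\in\mathbb Z$. Let $X$ consist of the resulting points in
$$Q=[\,c-h,\ Mc+h\,]\times[\,\tfrac12,\ 2N(1+s)-\tfrac12\,].$$
The table is the rectangle obtained by moving each side of $Q$ outward by $1/2$.

*The set $X$ is an arrangement.* At $\varphi=30^\circ$, it is a subset of the hexagonal lattice. For $\varphi$ close to $30^\circ$, only pairs that are neighbors in that lattice need checking. Up to symmetry, all remain at distance $1$ except two. The distance from $z_1$ to $G$ is at least $\tfrac12+s>1$. The distance from $F$ to its reflection in $y=1+s$ is $2s>1$.

*The arrangement is deadlocked.* It suffices to show that every point of $Q\setminus X$ is covered by two centers. The contact edges cut $Q$ into the following regions:

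- congruent hexagons;
- equilateral triangles and rhombi, such as $z_1z_2GF$, near the side walls;
- isosceles triangles with unit legs along the walls, and halves of such triangles in the four corners.

Every region other than a hexagon is a union of right triangles whose hypotenuses are contact edges. In such a triangle, the two ends of the hypotenuse cover every other point.

Center a hexagon at the origin, so that its vertices are $(0,\pm(\tfrac12+s))$ and $(\pm c,\pm\tfrac12)$. By symmetry, consider its part in the first quadrant. Put
$$T=(0,\tfrac12+s),\quad A=(c,\tfrac12),\quad B=(c,-\tfrac12),\quad P=(0,s-\tfrac12).$$
Then $|P-T|=|P-B|=1$ and $|P-A|=\sqrt{2-2s}<1$.

This part is the union of the triangle $TAP$ and the quadrilateral with vertices $(0,0),(c,0),A,P$. All vertices of the triangle are within distance $1$ of both $T$ and $A$. All vertices of the quadrilateral are within distance $1$ of both $A$ and $B$, strictly so for $(0,0)$ and $(c,0)$. By strict convexity of discs, every point other than $T$, $A$ and $P$ is covered twice. Finally, $P$ is covered by $A$ and by $(-c,\tfrac12)$.

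*Density.* A hexagon has area $2c(1+s)$ and accounts for two centers. As $M,N\to\infty$, the density tends to $\pi/(4c(1+s))$. This tends to $\pi/\sqrt{27}$ as $\varphi$ decreases to $30^\circ$. ∎

## 6 Algorithms

The absence of a deadlock guarantees only a first move. At somewhat lower densities we can construct a whole plan, by moving the discs onto a suitably translated hexagonal lattice.

The natural parameter here is the density measured against the region available to the centers,
$$\sigma=\frac{n\pi}{4|Q|}.$$
Shrinking $W$ about its incenter by the factor $1-1/(2r)$ gives a subset of $Q$. Hence $\rho\le\sigma\le\rho\,(1-1/(2r))^{-2}$, and the two densities agree in the limit of large inradius.

### 6.1 Settling onto Fixed Sites

Let $H\subset Q\setminus X$ be a set of *sites* with pairwise distances at least $1$. A disc is *settled* once it has been placed on a site. A settled disc covers no other site. The routine SETTLE applies the following rules for as long as an unsettled disc remains and a rule is available.

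1. If an empty site is covered by exactly one unsettled disc, move that disc there. If it is covered by none, move any unsettled disc there.
2. *(Only if one external buffer is available.)* Regard each empty site covered by exactly two unsettled discs as an edge between them. If this multigraph has a cycle, move one disc of the cycle to the buffer. Settle the others on the sites of the cycle in order, and put the buffered disc on the last site.

**Lemma 7.** *For each $p\in X$, let $d(p)\ge2$ be an upper bound on the number of sites that $p$ covers. If $\sum_p d(p)<2|H|$, Rule 1 alone settles every disc. If $\sum_p(d(p)+1)<3|H|$, the two rules together do so.*

*Proof.* Suppose that a nonempty set $U$ of discs remains unsettled. These discs are still at their start positions. Each of the $|H|-n+|U|$ empty sites is covered by at least two of them. Therefore
$$2|H|\le\sum_{p\in U}d(p)+2(n-|U|)\le\sum_{p\in X}d(p).$$
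If Rule 2 is also exhausted, its multigraph is a forest. Fewer than $|U|$ empty sites are then covered exactly twice, and the rest are covered at least three times. Hence
$$3|H|\le\sum_{p\in U}(d(p)+1)+3(n-|U|)\le\sum_{p\in X}(d(p)+1).$$
Each inequality contradicts the corresponding hypothesis. ∎

### 6.2 Complete Plans

**Theorem 4.** *Let $W$ be a convex table of inradius at least $7$.*

- *(a) If $\sigma<1/2$, every labeled instance has an in-place plan that picks each disc at most six times.*
- *(b) If $\sigma<3\pi/(4\pi+2\sqrt3)=0.5879\ldots$, every labeled instance has a plan that uses one external buffer and picks each disc at most eight times.*

*Proof.* Let $\Lambda$ be the hexagonal lattice of minimum distance $1$, which has $2/\sqrt3$ points per unit area. Choose $t$ uniformly modulo $\Lambda$, and set $H=(\Lambda+t)\cap Q$. Let $d(p)$ count all points of $\Lambda+t$ that $p$ covers.

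Almost surely, each center is interior to a lattice triangle, so $d(p)\ge3$. Moreover,
$$\mathbb E\,|H|=\frac{2|Q|}{\sqrt3},\qquad \mathbb E\,d(p)=\frac{2\pi}{\sqrt3}.$$
The bounds on $\sigma$ say precisely that the respective inequalities of Lemma 7 hold in expectation. They therefore hold with positive probability, and then $|H|>n$ as well.

Apply this to the start and the goal separately. We obtain site sets $H_1$ and $H_2$, from translates $t_1$ and $t_2$, onto which the two arrangements can be settled. Plans are reversible, so it remains to connect the two settled arrangements.

Choose $v\equiv t_2-t_1\pmod\Lambda$ with $|v|\le1/\sqrt3$. The inradius of $Q$ is at least $6$. Shrink $Q$ about its incenter by the factor $1-1/(3\sqrt3)$ to get a set $Q'$ whose $2/\sqrt3$-neighborhood lies in $Q$. If the Voronoi hexagon of a point $p\in\Lambda+t_1$ meets $Q'$, then $p\in H_1$ and $p+v\in H_2$. The number of such points is at least
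$$\frac{2}{\sqrt3}|Q'|>0.753\,|Q|>n.$$
Let $S$ consist of $n$ of them. We connect the settled arrangements in three stages.

1. **Move the discs onto $S$ with any prescribed labeling.** Move a disc to its assigned site whenever that site is empty. When this is impossible, the misplaced discs form cycles. Resolve one cycle at a time using a spare site of $H_1$. Each disc moves at most twice.
2. **Move each disc from $p\in S$ to $p+v$, in decreasing order of $\langle p,v\rangle$.** A disc still at $q$ satisfies $\langle p-q,v\rangle\ge0$, so $|p+v-q|\ge|p-q|\ge1$. Discs already moved are on other sites of $H_2$. Thus every move is valid.
3. **Move onto the sites of the settled goal arrangement.** Each disc not yet on one of these sites moves once, to an empty one.

The labeling in the first stage is arbitrary, so we choose it to make the labels correct after the third. The three stages pick each disc at most four times. Each of the two runs of SETTLE adds one pick in case (a), and at most two in case (b). ∎

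*Remark.* In case (a), a suitable translate is easy to find by sampling. The quantity $2|H|-\sum_p d(p)$ has mean $(4/\sqrt3)(1-2\sigma)|Q|$ and is always at most $8|W|/\pi<3|Q|$. It is therefore positive with probability at least $\tfrac34(1-2\sigma)$.

## 7 Conclusions

For uniform cylinders on large convex tables, the threshold density for deadlock is exactly $\pi/\sqrt{27}$, and it is the same for rectangular tables. Below density $1/2$, lack of room never prevents in-place rearrangement on a large table, and plans of linear length exist.

The second part of Problem 1 is not fully settled. Let $\rho_{\mathrm{feas}}$ be the supremum of the densities below which every instance on every convex table of sufficiently large inradius is feasible in place. We have proved
$$\frac12\le\rho_{\mathrm{feas}}\le\frac{\pi}{\sqrt{27}}.$$
We conjecture that the upper bound is exact. A proof would have to exclude sparser arrangements in which many discs can move, but only within cages that never open.

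Two further questions arise. Our deadlocks rely on exact contacts, so it is natural to ask how many moves are needed to escape from them when a small clearance is added. It would also be interesting to find the deadlock density for the cuboids in the experiments of [1], which can be rotated as they are put down.

## Appendix

### The Area of a Seven-Sided Regular Face

*Proof of the area bound in Lemma 4.* The diagonal $p_1p_5$, of length $D$, cuts the face into a quadrilateral $p_5p_6p_0p_1$ of area $A_4$ and a pentagon $p_1p_2p_3p_4p_5$ of area $A_5$. Twice the area between a convex path of unit vectors and its chord is the sum of the sines of the turning angles between all pairs of these vectors.

For the quadrilateral, put $m=(\tau_6+\tau_0)/2$, so that $m<30^\circ$ by (2). Concavity gives
$$2A_4=\sin\tau_6+\sin\tau_0+\sin2m\le2\sin m+\sin2m \tag{5}$$
and
$$D^2=3+2\cos\tau_6+2\cos\tau_0+2\cos2m\le(1+2\cos m)^2. \tag{6}$$

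For the pentagon, put $t=\tau_2+\tau_3+\tau_4<120^\circ$. Its unit sides have relative directions $0$, $\tau_2$, $\tau_2+\tau_3$ and $t$. Define $\psi\in[0,60^\circ]$ by
$$2\cos\psi=\cos\left(\tau_2-\tfrac t2\right)+\cos\left(\tau_2+\tau_3-\tfrac t2\right)=2\cos\tfrac{\tau_3}{2}\cos\tfrac{\tau_2-\tau_4}{2}.$$
This is possible because both terms in the middle are at least $1/2$. The last expression shows that $\tau_3\le2\psi$.

Projecting the four sides on the direction $t/2$ gives $D\ge2\cos(t/2)+2\cos\psi\ge1+2\cos\psi$. Comparing with (6), we get $m\le\psi$.

Collecting the six sines for the pentagon yields
$$2A_5=\sin\tau_3+\sin t+4\cos\psi\,\sin\tfrac t2\le\sin\tau_3+\tfrac{\sqrt3}{2}+2\sqrt3\cos\psi. \tag{7}$$
The inequality holds because, for fixed $\cos\psi\ge1/2$, the function $\sin t+4\cos\psi\sin(t/2)$ is nondecreasing on $[0,120^\circ]$.

If $\psi\le30^\circ$, use $m\le\psi$ and $\tau_3\le2\psi$ in (5) and (7):
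$$2(A_4+A_5)\le\tfrac{\sqrt3}{2}+4\cos(\psi-30^\circ)+2\sin2\psi\le4+\tfrac{3\sqrt3}{2}.$$

If $\psi\ge30^\circ$, then
$$\sin\tau_3+2\sqrt3\cos\psi\le3+\tfrac{\sqrt3}{2}.$$
This is immediate for $\tau_3\le60^\circ$. For $\tau_3\ge60^\circ$, the left side is at most $\sin\tau_3+2\sqrt3\cos(\tau_3/2)$, which is decreasing on $[60^\circ,120^\circ]$. Thus $2A_5\le3+\sqrt3$, while (5) gives $2A_4\le1+\sqrt3/2$.

In both cases, $A_4+A_5\le2+3\sqrt3/4$. ∎

### Nearly Flat Corners

*Proof of Lemma 6.* Suppose that the lemma fails for a sequence of corners $apb$ whose turns tend to zero. Place $p$ at the origin, with the flip $p'$ on the positive $y$-axis. Then $p'$ tends to the origin, and $a$ and $b$ tend to $(\pm1,0)$.

A blocker $q$ satisfies $|q-p'|<1\le|q-p|$, so it lies in the upper half-plane. It also has distance at least $1$ from $a$ and $b$. Along a subsequence, $q$ therefore tends to $(\cos\beta,\sin\beta)$ with $60^\circ\le\beta\le120^\circ$.

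The piece lies in the corner, on the side of $p$ of the perpendicular bisectors of $pa$, $pb$ and $pq$. The polygon so defined converges to
$$\{(x,y):\ |x|\le\tfrac12,\ \ y\ge0,\ \ x\cos\beta+y\sin\beta\le\tfrac12\},$$
whose area is $1/(2\sin\beta)\le1/\sqrt3$. The weights tend to $w(180^\circ)=5\sqrt3/12>1/\sqrt3$. This is a contradiction. ∎
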